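# The Impact of Initial Inventory on the Complexity of Robust Inventory Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study examines the robust facility location formulation of Solyalı, Cordeau, and Laporte for inventory management with fixed order costs and a budget of uncertainty. The formulation is known to be polynomially solvable when the initial inventory is not positive. We show that this restriction cannot be removed unless P = NP. With positive initial inventory, the formulation is strongly NP-hard for every fixed positive budget, even with stationary costs and any fixed positive bound on the relative demand deviations. It remains NP-hard when deviations are proportional to nominal demands. Unconditionally, there are $T$-period instances whose convex hull description by one or several linear programs requires total size $2^{\Omega(\sqrt T/\log T)}$. We complement these bounds with a fully polynomial time approximation scheme for arbitrary nonnegative costs and demands.

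*Keywords:* robust optimization; lot sizing; initial inventory; computational complexity; extended formulations

## 1. Introduction

Much of the appeal of robust optimization lies in its ability to protect a solution against uncertain data while keeping the model tractable. Bertsimas and Sim (2003, 2004) introduced the budget of uncertainty and reduced a 0–1 problem with uncertain costs to linearly many nominal problems. Atamtürk (2006) gave strong formulations for this setting. Goetzmann et al. (2012) and Álvarez-Miranda et al. (2013) extended the reduction to integer problems with a few uncertain constraints.

In inventory management, Bertsimas and Thiele (2006) applied budgets to the flow balance model, and Bienstock and Özbay (2008) solved min-max versions by decomposition. Guillaume et al. (2020) studied the complexity of a model with budgeted cumulative demands, and Guillaume et al. (2026) that of a model with uncertain lead times. Solyalı et al. (2016) started instead from the facility location reformulation of lot sizing. Their formulation, called NR, reduces to $O(T^2)$ nominal problems when the initial inventory is zero or negative.

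For positive initial inventory, Solyalı et al. reported solution times of at most two seconds but gave no complexity result, and we know of none obtained since. The case matters because their folding-horizon heuristic meets it whenever stock is carried into a period. It also looks easy. With known demand, the initial inventory is simply deducted from the earliest demands, and with uncertain demand it adds only one uncertain constraint. The reductions cited above do not apply, however, because the variables in that constraint are continuous.

We settle the complexity of this case and obtain four results.

- NR is strongly NP-hard for every fixed positive budget. This holds for every choice of stationary unit costs with a positive holding cost and a backlogging cost above the unit order cost, which includes all the choices tested by Solyalı et al. Ordinary NP-hardness persists when all demands have the same relative deviation.
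- The convex hull associated with NR has no description by polynomially many linear programming (LP) problems of polynomial size.
- NR admits a fully polynomial time approximation scheme (FPTAS) whenever costs and demands are nonnegative.
- With equal fixed costs and equal relative deviations, NR is polynomially solvable at the full budget $\Gamma=T$. For such data, hardness thus requires both initial stock and an intermediate budget.

Classical hardness proofs for single-item lot sizing encode numbers in order capacities (Florian et al. 1980). NR has no such capacities. Our construction uses the fact that a robust plan spends initial stock on the periods most exposed to demand deviations, and that the amount needed depends on the order dates. The use of prime denominators to obtain strong hardness is due to Wojtczak (2018), whose input data are fractions. In our instances the data are small integers, and the denominators arise in the optimal solution.

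Section 2 states the formulation, and §3 collects the known results that we use. The lower bounds are proved in §4. Section 5 gives the algorithmic results, and §6 concludes.

## 2. Problem Description: The Robust Facility Location Formulation

There are $T$ periods and an initial inventory $I>0$. The demand of period $k$ lies in $[\bar d_k-\hat d_k,\bar d_k+\hat d_k]$, where $0\le\hat d_k\le\bar d_k$. The fixed order, unit order, holding, and backlogging costs are $f_k,c_k,h_k,p_k\ge0$. All data are rational.

Let $H_k=\sum_{l=k}^Th_l$. The unit cost of serving period $k$ from an order in period $t\le T$ is $g_{tk}=c_t+\sum_{l=t}^{k-1}h_l$ if $t\le k$, and $g_{tk}=c_t+\sum_{l=k}^{t-1}p_l$ otherwise. A unit that is never served costs $g_{T+1,k}=\sum_{l=k}^Tp_l$.

For a budget $\Gamma\in[0,T]$ and a vector $u$, define
$$\|u\|=\max\Big\{\sum_k z_ku_k:\ |z_k|\le1,\ \sum_k|z_k|\le\Gamma\Big\}.\tag{1}$$
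Products of vectors, such as $\hat dx$, are taken componentwise. Let $v_t$ indicate an order in period $t$. Let $x_k$ and $w_{tk}$ be the fractions of demand $k$ served from the initial inventory and from period $t$, respectively. Formulation (46), (47), (49)–(51) of Solyalı et al. (2016) reads
$$\begin{aligned}\text{(NR)}\quad\min\ &\sum_tf_tv_t+H_1I+\sum_k\bar d_ky_k+\|\hat dy\|\\ \text{s.t. }\ &y_k=\sum_{t=1}^{T+1}g_{tk}w_{tk}-H_kx_k,\qquad x_k+\sum_{t=1}^{T+1}w_{tk}=1,\qquad 1\le k\le T,\\ &W(x):=\sum_k\bar d_kx_k+\|\hat dx\|\le I,\\ &w_{tk}\le v_t\ \ (t\le T),\qquad w,x\ge0,\qquad v\in\{0,1\}^T.\end{aligned}$$

The objective is nondecreasing in each $y_k$ because $\hat d_k\le\bar d_k$. Given the set $S$ of order periods, we may therefore take
$$y_k=G_k(1-x_k)-H_kx_k,\qquad G_k=\min_{t\in S\cup\{T+1\}}g_{tk}.\tag{2}$$
Denote the resulting objective by $\Phi(S,x)$. Let $V(S)$ be its minimum over $x\in[0,1]^T$ with $W(x)\le I$, and let $\mathrm{OPT}=\min_SV(S)$.

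**Remark 1.** The difference $g_{t,k+1}-g_{tk}$ is $h_k$ if $t\le k$ and $-p_k$ otherwise. Hence $G_k+H_k$ is nonincreasing in $k$. Moreover, $g_{tk}-g_{t'k}$ is nondecreasing in $k$ for $t<t'$, so the largest minimizers $\tau_k$ in (2) satisfy $\tau_1\le\dots\le\tau_T$.

**Remark 2.** If $\Gamma<1$, then $\|u\|=\Gamma\max_k|u_k|$. The instance is then equivalent to one with budget 1 and deviations $\Gamma\hat d$.

## 3. Preliminaries: Summary of Known Results

LP duality gives the threshold representation of Bertsimas and Sim (2003, 2004):
$$\|u\|=\min_{\theta\ge0}N_\theta(u),\qquad N_\theta(u)=\Gamma\theta+\sum_k(|u_k|-\theta)^+.\tag{3}$$
The minimum is attained at $0$ or at some $|u_k|$. In particular, computing $V(S)$ is an LP problem.

The subset sum problem asks whether some of the weights $a_1,\dots,a_n$ add up to a target $a_0$. It is NP-complete for integers in binary (Garey and Johnson 1979). Wojtczak (2018) showed that it remains so for positive rational weights and an integer target when all numerators and denominators are polynomially bounded.

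For completeness, his idea gives the following reduction from exact cover by 3-sets. Assign to each element $j$ its own prime $q_j$, polynomially bounded and larger than the number of triples. Create a weight $\sum_{j\in C}1/q_j$ for each triple $C$ and a weight $5-1/q_j$ for each element. The target is five times the number of elements. The triple weights total less than 3, so a solution uses all element weights. If it covers element $j$ exactly $n_j$ times, then $\sum_j(n_j-1)/q_j=0$. This forces $q_j\mid n_j-1$, and hence $n_j=1$. Conversely, an exact cover gives a solution.

The extension complexity of a polytope is the least number of inequalities in a polyhedron that projects onto it. Göös et al. (2018, Theorem 1 and the remark after it) constructed bounded-degree graphs on $N$ nodes whose independent set polytopes have extension complexity $2^{\Omega(N/\log N)}$. By Balas (1998), the convex hull of $r$ polytopes has extension complexity at most $r$ plus the sum of their extension complexities.

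## 4. A Family of Hard Instances

Fix stationary unit costs with $h>0$ and $p>c\ge0$, and a rational $\rho\in(0,1)$. After scaling all costs, we may assume that $c,h,p$ are integers. By Remark 2, replacing $\rho$ with $\Gamma\rho$ if necessary, we may also assume $\Gamma\ge1$.

### 4.1. The Construction

An instance consists of a few early periods, called anchors, and $n$ widely spaced blocks. Each block needs one order, which can be placed on either of two dates. The earlier date is slightly cheaper, but it lifts some products $\hat d_kG_k$ above a level $\theta$ set by the anchors. Bringing $\hat d_ky_k$ back to $\theta$ in these periods consumes initial stock.

Define the constants
$$Q=13c(h+p)+23hp,\qquad f=Q+1,\qquad R=2f+2,$$
and let every fixed cost equal $f$. Choose dates $t_0<t_1<\dots<t_n$ with $t_i-t_{i-1}>2R$ and $t_n+R\le T$. Put
$$s_i=t_i-t_0,\qquad\lambda=c+H_{t_0},\qquad\pi_i=c+H_{t_i}=\lambda-hs_i.$$

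*Anchors.* Let $\theta>0$ and $m=\lfloor\Gamma\rfloor+1$. The anchors are the periods $1,\dots,m$. They have $\hat d_k=\theta/H_k$ for $k=1,2$, $\hat d_k=\theta$ for $3\le k\le m$, and $\bar d_k=\hat d_k/\rho$.

*Blocks.* For $1\le i\le n$, block $i$ is $B_i=\{t_i-2,\dots,t_i+3\}$. Its nominal demands are at least the *base demands*
$$(3h,\ 4h,\ 6h,\ 13p,\ 0,\ 0).$$
Let $B=\bigcup_iB_i$. Periods that are neither anchors nor in $B$ have zero demand.

*Peaks.* Each block has a set of peaks $P_i\subseteq\{t_i+1,t_i+2,t_i+3\}$. For $k\in P_i$ we have $g_{t_ik}+H_k=\pi_i$. Define
$$\bar x_k=\frac{g_{t_ik}-\theta/\hat d_k}{\pi_i}\quad(k\in P_i),\qquad\omega_i=\sum_{k\in P_i}\bar d_k\bar x_k.$$

*Initial inventory.* For a number $b\ge0$, set $I=I_0+b$, where
$$I_0=\sum_{k\le m}\bar d_k+\|(\hat d_1,\dots,\hat d_m,0,\dots,0)\|.$$

The remaining data will be chosen in §4.3 to satisfy five conditions.

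**(C1)** $(1-\rho)H_m\ge(1+\rho)(\lambda+1)$. In particular, $m<t_0$.

**(C2)** For $k\in P_i$, we have $\theta\le\hat d_kg_{t_ik}\le\theta(1+1/H_1)$. For every other pair with $k\in B_i$ and $t\in\{t_i,t_i+1\}$, we have $\hat d_kg_{tk}\le\theta$.

**(C3)** $\displaystyle\sum_i\sum_{k\in P_i}\frac{\bar d_k}{\hat d_k}\cdot\frac{hs_i+1}{\pi_i}\le1$.

**(C4)** $\displaystyle p\sum_{k\in B_i,\,k\le t_i}\bar d_k-h\sum_{k\in B_i,\,k>t_i}\bar d_k=hs_i\omega_i$ for each $i$.

**(C5)** The nominal demands in $B$ exceed the base demands by less than $1/f$ in total.

### 4.2. The Optimal Order Dates

For $A\subseteq\{1,\dots,n\}$, let
$$S_A=\{t_i:i\in A\}\cup\{t_i+1:i\notin A\},\qquad\omega(A)=\sum_{i\in A}\omega_i.$$
We call the sets $S_A$ *regular*. We first study the deterministic cost of the blocks when a free order is available at $t_0$:
$$F(S)=f|S|+\sum_{k\in B}\bar d_k\min\{G_k,g_{t_0k}\}.$$

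The *zone* of block $i$ is $\{t:|t-t_i|\le R\}$. The zones are disjoint and contain neither $t_0$ nor $T+1$. For $k\in B_i$,
$$g_{tk}\ge2f\ \text{ if $t$ is outside zone $i$},\qquad g_{tk}<f\ \text{ if }t\in\{t_i,t_i+1\}.\tag{4}$$
Under a regular set, each block is therefore served by its own order. Moving that order from $t_i+1$ to $t_i$ saves the left side of (C4), so
$$F(S_A)=F(S_\emptyset)-\sum_{i\in A}(\lambda-\pi_i)\omega_i.\tag{5}$$

**Lemma 1.** *If $S$ is not regular, then $F(S)>F(S_\emptyset)$.*

**Proof.** Lower the demands to their base values, which cannot increase $F$. Charge each block with its own demands and with the orders in its zone.

If the zone contains two or more orders, the charge is at least $2f=f+Q+1$. By (4), the same holds if a positive base demand is served from outside the zone. Otherwise a single order, at some date $t$ in the zone, serves the whole block. Its variable cost is an integer-valued convex function of $t$. This cost equals $Q$ at $t_i$ and at $t_i+1$. It exceeds $Q$ by $6h(h+p)$ at $t_i-1$ and by $13p(h+p)$ at $t_i+2$.

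Thus every charge is at least $f+Q$, and it is at least $f+Q+1$ unless the zone has exactly one order, at $t_i$ or $t_i+1$. An order outside all zones adds $f\ge1$. Hence $F(S)\ge n(f+Q)+1$. On the other hand, (4) and (C5) give $F(S_\emptyset)<n(f+Q)+1$. □

Let $\gamma=\Gamma-(m-2)$, so that $1\le\gamma<2$. Define
$$K_0=H_1I-\sum_{k=1}^m\bar d_kH_k+\sum_{k=3}^m\hat d_kH_k+\gamma\theta,\qquad K=K_0+F(S_\emptyset)-\lambda b.$$

**Lemma 2.** *Under (C1)–(C5), $V(S)\ge K$ for every $S$. Equality holds if and only if $S=S_A$ with $\omega(A)=b$.*

**Proof.** *A Lagrangian bound.* Take $\mu\in[\lambda-1,\lambda+1]$ and numbers $z_k\ge0$ for $k\in B$, with sum $\sigma\le1$. Set $z_1=z_2=-(\gamma-\sigma)/2$, set $z_k=-1$ for $3\le k\le m$, and set $z_k=0$ elsewhere. This vector is feasible in (1). Let $z'\ge0$ be supported on the anchors and attain the norm in the definition of $I_0$. Every feasible $x$ satisfies
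$$\Phi(S,x)\ge f|S|+H_1I+\sum_k(\bar d_k+z_k\hat d_k)y_k+\mu\Big(\sum_k(\bar d_k+z'_k\hat d_k)x_k-I\Big).$$

For an anchor $k$, the coefficient of $x_k$ on the right is at most $\bar d_k[-(1-\rho)H_m+(1+\rho)(\lambda+1)]$, which is nonpositive by (C1). The right side is thus minimized with $x_k=1$ and $y_k=-H_k$ on the anchors. Since $\hat d_1H_1=\hat d_2H_2=\theta$, we obtain
$$V(S)\ge K_0-\mu b+f|S|+\sum_{k\in B}\min_{0\le x_k\le1}\big[(\bar d_k+z_k\hat d_k)y_k-z_k\theta+\mu\bar d_kx_k\big].\tag{6}$$
When $z_k=0$, the minimum for period $k$ equals $\bar d_k\min\{G_k,\mu-H_k\}$. Note also that $\lambda-H_k=g_{t_0k}$ for $k\in B$.

*Sets that are not regular.* Take $\mu=\lambda$ and $z_k=0$ on $B$. Then (6) and Lemma 1 give $V(S)\ge K_0-\lambda b+F(S)>K$.

*Regular sets.* Let $S=S_A$, and call a peak $k\in P_i$ *active* if $i\in A$. For active peaks put
$$z_k=\frac{\bar d_k}{\hat d_k}\cdot\frac{\mu-\pi_i}{\pi_i},$$
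and put $z_k=0$ on the rest of $B$. These numbers are nonnegative, and their sum is at most 1 by (C3).

For an active peak, $y_k=G_k-\pi_ix_k$, so the bracket in (6) does not depend on $x_k$. At $x_k=\bar x_k$ we have $\hat d_ky_k=\theta$, and the bracket equals $\bar d_kG_k+(\mu-\pi_i)\bar d_k\bar x_k$. For any other $k\in B$, (4) gives $G_k\le\mu-H_k$, so the minimum is $\bar d_kG_k$. Using (5),
$$V(S_A)\ge K_0-\mu b+F(S_A)+\sum_{i\in A}(\mu-\pi_i)\omega_i=K+(\mu-\lambda)(\omega(A)-b).$$
The choices $\mu=\lambda\pm1$ yield $V(S_A)\ge K+|\omega(A)-b|$.

*Attainment.* Suppose $\omega(A)=b$. Set $x_k=1$ on the anchors, $x_k=\bar x_k$ on the active peaks, and $x_k=0$ elsewhere. By (C2), an active peak has $0\le\bar x_k\le1$ and $\hat d_k\bar x_k\le\theta/H_1$. Each of the $m>\Gamma$ anchors has $\hat d_k\ge\theta/H_1$. The anchors therefore determine $\|\hat dx\|$, and $W(x)=I_0+b=I$.

Next, $|\hat d_ky_k|$ is at least $\theta$ for $3\le k\le m$, equals $\theta$ for $k=1,2$, and is at most $\theta$ elsewhere by (C2). Hence $\|\hat dy\|=\sum_{k=3}^m\hat d_kH_k+\gamma\theta$. By (5),
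$$\Phi(S_A,x)=K_0+F(S_A)-\sum_{i\in A}\pi_i\omega_i=K.\qquad\square$$

### 4.3. Computational Complexity

It remains to make the numbers $\omega_i$ proportional to given subset sum weights.

**Theorem 1.** *Fix rational stationary unit costs with $h>0$ and $p>c\ge0$, and a rational $\rho\in(0,1)$. Let the budget be a positive rational constant. Alternatively, let it be a polynomial time computable integer function with $1\le\Gamma(T)\le T-T^\kappa$ for some fixed $\kappa>0$ and all large $T$. Then NR with positive initial inventory and equal fixed costs is*

*(a) NP-hard when $\hat d_k=\rho\bar d_k$ for all $k$, for any prescribed positive rational value of the fixed cost;*

*(b) strongly NP-hard when $\hat d_k\le\rho\bar d_k$ for all $k$. That is, it is NP-hard when the fixed cost, the demands, the deviations, and $I$ are integers bounded by a polynomial in $T$.*

**Proof.** In both parts we first choose the offsets $s_i$ and the length $\ell=T-t_0+1$. These determine $\lambda$ and the $\pi_i$. We then choose $T$ with
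$$T-\Gamma\ge\frac{1+\rho}{1-\rho}(\ell+c+1),\tag{7}$$
which implies (C1). The assumption on the budget allows $T$ to be polynomial in $\ell$, and $T=\Theta(\ell)$ for a constant budget.

Given weights $a_i$ and a target $a_0$, we will arrange that $\omega_i=\varepsilon a_i$ for some $\varepsilon>0$, and set $b=\varepsilon a_0$. By Lemma 2, the subset sum instance then has a solution if and only if $\mathrm{OPT}\le K$. Multiplying $f,\bar d,\hat d,I$ by a common factor only scales the objective.

*Part (a).* Let the weights be nonnegative integers. Take
$$s_i=(2R+1)i,\qquad\ell=s_n+R+1+\lceil n(s_n+1)/\rho\rceil,$$
$$P_i=\{t_i+1\},\qquad\theta=13\rho p(c+h),\qquad\bar d_{t_i+1}=13p+\frac{\varepsilon\pi_ia_i}{c+h},$$
and $\hat d=\rho\bar d$. Then $\omega_i=\varepsilon a_i$. Increase $\bar d_{t_i}$ from $6h$ to the value required by (C4), and leave the other block demands at their base values. The choice of $\ell$ gives $\rho\pi_n\ge n(hs_n+1)$, and hence (C3).

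The lower bound in (C2) holds for all $\varepsilon\ge0$. At $\varepsilon=0$, (C5) and all upper bounds in (C2) hold strictly. Indeed, the peak products equal $\theta$, while $13pc<\theta/\rho$ and
$$\max\{3h(c+3p),\ 4h(c+2p),\ 6h(c+p)\}<12hp<\theta/\rho.$$
These conditions are affine in $\varepsilon$, with coefficients of polynomial encoding length. A suitable $\varepsilon>0$ can therefore be computed in polynomial time. A final scaling gives the prescribed fixed cost.

*Part (b).* Use the rational subset sum problem of §3, and let $\nu_i$ be the denominator of $a_i$. Write $g'=c+2h$ and $g''=c+3h$. After multiplying the weights and the target by a polynomially bounded integer, we may assume $a_i>2g'\nu_i$. The numbers $\nu_ia_i$ remain integers.

Let $s_0=0$, and let $s_i$ be the least multiple of $\nu_i$ exceeding $s_{i-1}+2R$. Choose a polynomially bounded $\ell>s_n+R$ such that
$$\rho\pi_n\ge\sum_i(2+g''a_i)(hs_i+1).\tag{8}$$
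Choose $T$ by (7), and then a polynomially bounded prime $q>g'H_1\max_i\nu_i$.

Let $e_i$ be the least multiple of $\nu_i$ exceeding $q/g'$. Then $e_i<q$, so $e_i$ and $q$ are coprime. There is thus an integer $u_i\in(e_i,2e_i]$ with $u_iq\equiv-e_ia_i\pmod{e_i}$. The number
$$r_i=a_i-u_i(g'-q/e_i)$$
is an integer. It satisfies $1\le r_i\le a_i$, because $0<u_i(g'-q/e_i)\le2g'\nu_i<a_i$.

Take $P_i=\{t_i+2,t_i+3\}$ and $\theta=\varepsilon\rho q\pi_n$, and set
$$\bar d_{t_i+2}=\varepsilon\pi_iu_i,\qquad\hat d_{t_i+2}=\frac{\theta e_i}{q},\qquad\bar d_{t_i+3}=\varepsilon\pi_iqr_i,\qquad\hat d_{t_i+3}=\frac{\theta q}{qg''-1}.$$
Both peaks satisfy $\hat d_k\le\rho\bar d_k$, since $\pi_n\le\pi_i$. Moreover,
$$\omega_i=\varepsilon u_i(g'-q/e_i)+\varepsilon r_i=\varepsilon a_i.$$
The other block periods have zero deviation. They keep their base demands, except that
$$\bar d_{t_i}=6h+\frac hp\big(\bar d_{t_i+2}+\bar d_{t_i+3}+\varepsilon s_ia_i\big),$$
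which gives (C4).

For the two peaks, the ratio $\hat d_kg_{t_ik}/\theta$ equals $g'e_i/q$ and $1+1/(qg''-1)$, respectively. Both lie in $[1,1+1/H_1]$. Ordering at $t_i+1$ multiplies these ratios by at most $1-h/g''$, which makes them at most 1 because $H_1\ge g''$. This proves (C2). The ratios $\bar d_k/(\hat d_k\pi_i)$ are at most $2/(\rho\pi_n)$ and $g''a_i/(\rho\pi_n)$, so (8) gives (C3). Condition (C5) holds with $\varepsilon=1/M$ for a polynomially bounded integer $M$.

Finally, each $s_ia_i$ is an integer. All data therefore become integers when multiplied by $Mp(qg''-1)H_1H_2$ and by the denominators of $\rho$ and $\Gamma$. Both this factor and the data are polynomially bounded. □

**Remark 3.** Very little stock is needed. Take $\Gamma=1$ and $a_0\le\sum_{i\ge1}a_i$ in part (a). Before the final scaling, $I_0=O(1/T)$, and (C5) gives $b=O(1/\pi_n)=O(1/T)$. The initial inventory is thus an $O(1/T)$ fraction of the demand of a single block.

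### 4.4. The Size of Linear Programming Descriptions

Lemma 2 identifies all optimal order sets, so it also gives a bound that needs no complexity assumption. Let $\chi^S$ be the indicator vector of $S$, and define
$$\mathcal Q=\operatorname{conv}\{(\chi^S,z):S\subseteq\{1,\dots,T\},\ z\ge V(S)\}.$$

**Theorem 2.** *Fix the costs, $\rho$, and a constant budget as in Theorem 1(a). There are instances with $\hat d=\rho\bar d$ and arbitrarily large $T$ for which the following holds. If $\mathcal Q$ is the convex hull of the projections of $r$ polyhedra with $M$ inequalities in total, then $r+M\ge2^{\Omega(\sqrt T/\log T)}$.*

**Proof.** We use a digit encoding of the kind applied to knapsack polytopes by Pokutta and Van Vyve (2013) and Avis and Tiwary (2015). Take an $N$-node graph of Göös et al. and number its edges $e=1,2,\dots$. Give each edge the weight $4^e$ and each node $u$ the weight $\sum_{e\ni u}4^e$. Let the target be $\sum_e4^e$. No carries occur in base 4, so the node sets of the solutions are exactly the independent sets.

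There are $n=\Theta(N)$ weights, and the construction of Theorem 1(a) has $T=\Theta(N^2)$. By Lemma 2, the equation $z=K$ defines a face of $\mathcal Q$ that projects onto the independent set polytope. This face is the convex hull of the intersections of the $r$ given projections with $\{z=K\}$, and these intersections are polytopes. Its extension complexity is therefore at most $r+M$. The result follows from the bound of Göös et al. □

## 5. Algorithmic Results

We first show that Theorem 1(a) does not extend to the full budget. The other extreme, $\Gamma=0$, is deterministic lot sizing and is also polynomially solvable.

**Proposition 1.** *NR is polynomially solvable if $\Gamma=T$, the fixed costs are equal, and $\hat d=\rho\bar d$ with $0\le\rho\le1$.*

**Proof.** Period $k$ now costs $\bar d_k(y_k+\rho|y_k|)$ and uses $(1+\rho)\bar d_kx_k$ units of stock. Let $x_k^0=G_k/(G_k+H_k)$, with $0/0=0$, so that $y_k=0$ at $x_k^0$. The saving per unit of stock is $G_k+H_k$ on $[0,x_k^0]$. On $[x_k^0,1]$ it is $(1-\rho)/(1+\rho)$ times as large.

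For fixed $S$, this is a continuous knapsack problem. Solve it greedily, breaking ties in favor of first segments and then of earlier periods. By Remark 1, there are $0\le a\le b\le T$ and a period $j$ such that, for $k\ne j$,
$$x_k=1\ \ (k\le a),\qquad x_k=x_k^0\ \ (a<k\le b),\qquad x_k=0\ \ (k>b).\tag{9}$$

Enumerate $a,b,j,\tau_j$ and, if $b>0$, both $\tau_b$ and the number of distinct order periods among $\tau_1,\dots,\tau_b$. For any nondecreasing $\tau$ consistent with these values, hold $x_j$ fixed and define the other $x_k$ by (9), with $g_{\tau_kk}$ in place of $G_k$. The stock used then depends only on $\tau_1,\dots,\tau_b$. The total cost depends only on $\tau_{b+1},\dots,\tau_T$.

Each quantity can be minimized by a shortest path computation that does not involve $x_j$. For the values taken from an optimal solution, the combined sequence uses no more stock and costs no more than that solution. Evaluating $V$ on the order sets of all these sequences therefore yields OPT. □

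For general data, the optimum can be approached arbitrarily closely. Unused stock is charged at rate $H_1$, so a rounded solution must neither exceed the initial inventory nor leave much of it idle. The appendix handles both requirements by choosing an interval for each $x_k$.

**Theorem 3.** *Consider NR with nonnegative rational costs, $0\le\hat d\le\bar d$, $0\le\Gamma\le T$, and $I>0$. For every $\epsilon\in(0,1]$, a feasible solution of cost at most $(1+\epsilon)\mathrm{OPT}$ can be computed in time polynomial in the input length and $1/\epsilon$.*

Theorems 1(b) and 3 are compatible. The usual argument that strong NP-hardness excludes an FPTAS requires an integer-valued objective, whereas $V(S)$ can have an exponentially large denominator even for small integer data. Wojtczak (2018) observed the same effect for knapsack problems with fractional data.

## 6. Conclusions

We have shown that the initial inventory assumption of Solyalı et al. (2016) is essential to their polynomial time result. Without it, NR is strongly NP-hard under stationary costs and has no compact convex hull description. Unless P = NP, the problems solved in their folding-horizon heuristic thus have no polynomial exact algorithm in general, although each admits an FPTAS.

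These results concern the NR formulation, and they make no claim about fully adaptive ordering policies. The hard instances contain periods of zero demand and many nearly tied order sets, so they are consistent with the short solution times observed on instances with stationary demand.

## Appendix. Proof of Theorem 3

The scheme combines the thresholds in (3) with dynamic programming over rounded costs, a technique used by Ibarra and Kim (1975) for the knapsack problem and by van Hoesel and Wagelmans (2001) for lot sizing.

By Remark 2, assume $\Gamma\ge1$, so that $\max_k|u_k|\le\|u\|\le\sum_k|u_k|$. Rewrite the objective as
$$\Phi(S,x)=\sum_{t\in S}f_t+\sum_k\bar d_k\big[G_k(1-x_k)+(H_1-H_k)x_k\big]+H_1\Big(I-\sum_k\bar d_kx_k\Big)+\|\hat dy\|.\tag{10}$$
All four terms are nonnegative for feasible $x$.

Standard bounds on basic LP solutions give a computable integer $L$, polynomial in the input length, with the following property. For every $S$ there is an optimal $x$ such that each of $V(S)$, $x_k$, and $1-x_k$ is zero or lies in $[2^{-L},2^L]$.

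Given $Z\ge\mathrm{OPT}$ with $Z>0$, we will find a set $S$ with $V(S)\le\mathrm{OPT}+\epsilon Z/2$. It then suffices to try $Z=2^j$ for $-L\le j\le L$ and keep the best set found. If $\mathrm{OPT}>0$, one trial has $\mathrm{OPT}\le Z\le2\,\mathrm{OPT}$. If $\mathrm{OPT}=0$, the trial $Z=2^{-L}$ returns a set with $V(S)<2^{-L}$, and hence $V(S)=0$. Put
$$\eta=1/\lceil20T/\epsilon\rceil,\qquad\delta=\eta Z,\qquad J=2/\eta.$$

**Step 1. A separable problem.** For thresholds $\theta_0,\theta_1\ge0$, let $\psi(u)=(|u|-\theta_0)^+$. For $1\le k\le T$, define
$$W_k(x)=\bar d_kx+(\hat d_kx-\theta_1)^+,$$
$$\varphi_k(x,g)=\bar d_k\big[g(1-x)+(H_1-H_k)x\big]+H_1(\hat d_kx-\theta_1)^++\psi\big(\hat d_k[H_kx-g(1-x)]\big).$$
Unused stock is represented by an index $0$ with $\bar d_0=I$, $W_0(x)=Ix$, and $\varphi_0(x,\cdot)=H_1Ix$. Consider
$$\min\ \sum_{t\in\{\tau_1,\dots,\tau_T\}}f_t+\Gamma\theta_0+H_1\Gamma\theta_1+\sum_{k=0}^T\varphi_k(x_k,g_{\tau_kk})\quad\text{s.t.}\quad\sum_{k=0}^TW_k(x_k)=I-\Gamma\theta_1.\tag{11}$$
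Here $x\in[0,1]^{T+1}$, $1\le\tau_1\le\dots\le\tau_T\le T+1$, and $f_{T+1}=0$.

Let $y_k=g_{\tau_kk}(1-x_k)-H_kx_k$. Substituting the constraint shows that the objective of (11) equals the fixed costs plus $H_1I+\sum_{k\ge1}\bar d_ky_k+N_{\theta_0}(\hat dy)$. By (3), every solution of (11) thus gives a feasible solution of NR of no greater cost.

**Step 2. Polynomially many thresholds suffice.** Let $X$ consist of $0$, $1$, and the numbers $\xi$ and $1-\xi$ with $\xi=2^{-L}(1+\eta)^j\le1$ for an integer $j\ge0$. Take an optimal pair $(S,x^*)$ as in the definition of $L$. There is $x'\in X^T$ with
$$0\le x_k^*-x'_k\le\eta\min\{x_k^*,1-x_k^*\}.$$
Choose $\theta_1\in\{\hat d_k\xi:1\le k\le T,\ \xi\in X\}$ with $N_{\theta_1}(\hat dx')=\|\hat dx'\|$. Since $W(x')\le W(x^*)$, the point $x'$ satisfies
$$\sum_{k\ge1}\bar d_kx_k+N_{\theta_1}(\hat dx)\le I.\tag{12}$$
Let $x''$ be the last point satisfying (12) on the segment from $x'$ to $x^*$.

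From (10) and the feasibility of $x^*$,
$$\sum_k\bar d_kG_k(1-x_k^*)\le Z,\qquad H_1\hat d_kx_k^*\le H_1\|\hat dx^*\|\le Z.$$
In passing from $x^*$ to $x''$, the second term of (10) therefore grows by at most $\delta$. The fourth grows by at most $\sum_k\hat d_k(G_k+H_k)(x_k^*-x_k'')\le(T+1)\delta$. If $x''\ne x^*$, then (12) is tight at $x''$, and
$$I-\sum_k\bar d_kx_k''=N_{\theta_1}(\hat dx'')\le\|\hat dx'\|+\eta\sum_k\hat d_kx_k^*\le I-\sum_k\bar d_kx_k^*+\eta\sum_k\hat d_kx_k^*.$$
Hence the third term grows by at most $T\delta$. All sums in these estimates run over $1\le k\le T$.

Round an optimal threshold for $\|\hat dy\|$ at $x''$ up to a multiple $\theta_0$ of $\delta/\Gamma$. This costs at most $\delta$, and $\theta_0\le J\delta/\Gamma$. Take $\tau$ from Remark 1, and let $Ix_0$ be the slack in (12). We conclude that, for one of polynomially many pairs $(\theta_0,\theta_1)$, problem (11) has a solution of value at most
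$$\mathrm{OPT}+(2T+3)\delta.\tag{13}$$
We enumerate these pairs.

**Step 3. Replacing points by intervals.** Write $\alpha_k(x)=\varphi_k(x,0)$ and $\beta_k(x,g)=\varphi_k(x,g)-\alpha_k(x)$. The function $\alpha_k$ is convex and nondecreasing, with $\alpha_k(0)=0$. Also, $\beta_0=0$ and $\beta_k(1,g)=0$.

For $k\ge1$, put $u=\hat d_k[H_kx-g(1-x)]$. The right derivative of $\beta_k$ in $x$ is
$$-\bar d_kg+\hat d_kg\,\psi'(u)+\hat d_kH_k\big[\psi'(u)-\psi'(\hat d_kH_kx)\big].$$
This is nonpositive because $\psi$ is convex, $\psi'\le1$, $u\le\hat d_kH_kx$, and $\hat d_k\le\bar d_k$. Thus $\beta_k$ is nonincreasing and nonnegative.

For integers $i,j\ge0$, let
$$\xi_k(i)=\max\{x\in[0,1]:\alpha_k(x)\le i\delta\},\qquad\zeta_k(j,t)=\min\{x\in[0,1]:\beta_k(x,g_{tk})\le j\delta\},$$
with $\zeta_0=0$. These are rational numbers of polynomial length, since each function involved has a bounded number of linear pieces.

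A *plan* consists of a nondecreasing $\tau$ and integers $i_k,j_k\ge0$ with $\zeta_k(j_k,\tau_k)\le\xi_k(i_k)$ for $0\le k\le T$. Its *price* is $\sum_k(i_k+j_k)$ plus the sum of $\lceil f_t/\delta\rceil$ over the distinct values $t$ of $\tau$. It is *valid* if
$$\sum_{k=0}^TW_k(\zeta_k(j_k,\tau_k))\le I-\Gamma\theta_1\le\sum_{k=0}^TW_k(\xi_k(i_k)).\tag{14}$$

By continuity, the intervals of a valid plan contain a solution of (11). By the monotonicity of $\alpha_k$ and $\beta_k$, its value is at most $\Gamma\theta_0+H_1\Gamma\theta_1$ plus $\delta$ times the price. Call this bound the *value* of the plan.

Conversely, take the solution in (13) and round its fixed costs and its values of $\alpha_k$ and $\beta_k$ up to multiples of $\delta$. This gives a valid plan, with indices $i_k^*$ and $j_k^*$, whose value is at most $\mathrm{OPT}+(5T+4)\delta$.

**Step 4. Discretizing the right inequality in (14).** Since $\alpha_k$ is convex, $\xi_k$ is concave. The increments
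$$\Delta_k(i)=\bar d_k[\xi_k(i+1)-\xi_k(i)]$$
are therefore nonincreasing in $i$. Let $\Delta=\max_k\Delta_k(i_k^*)$. It is one of the numbers $\Delta_k(i)$ with $i\le J$, which we enumerate.

Let $l_k$ be the least $i\le J$ with $\Delta_k(i)\le\Delta$, and discard a trial value of $\Delta$ if no such $i$ exists. For the correct value, $l_k\le i_k^*$. The slopes of $W_k$ lie between $\bar d_k$ and $2\bar d_k$, so for $i\ge l_k$,
$$0\le E_k(i):=W_k(\xi_k(i))-W_k(\xi_k(l_k))\le2\Delta i.$$
Put $q_k(i)=\lfloor(T+1)E_k(i)/\Delta\rfloor$ if $\Delta>0$, and $q_k(i)=0$ otherwise. We restrict attention to plans with $i_k\ge l_k$, and we replace the right inequality in (14) by the stronger condition
$$\sum_{k=0}^TW_k(\xi_k(l_k))+\frac{\Delta}{T+1}\sum_{k=0}^Tq_k(i_k)\ge I-\Gamma\theta_1.\tag{15}$$

The rounding in (15) loses at most $\Delta$ in total. Raising $i_k^*$ by one, for an index $k$ that attains $\Delta$, increases $\sum_kW_k(\xi_k(i_k^*))$ by at least $\Delta$. The modified plan thus satisfies (15) and the left inequality in (14). Its value is at most
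$$\mathrm{OPT}+(5T+5)\delta\le\mathrm{OPT}+\epsilon Z/2,$$
so its price is at most $J$.

**Step 5. Dynamic programming.** Process $k=0,\dots,T$, choosing $i_k$, $j_k$, and, for $k\ge1$, $\tau_k$. A state records the latest value of $\tau$, the price so far, and the sum of the $q_k(i_k)$ so far. The last two are integers bounded by $J$ and $2(T+1)J$, respectively. A rounded fixed cost is added whenever $\tau$ takes a new value.

For each state, store the least attainable partial sum of $W_k(\zeta_k(j_k,\tau_k))$, in exact arithmetic. Among the final states satisfying (15) and the left inequality in (14), select one of least price. The numbers of states, transitions, and enumerated parameters are all polynomial in the input length and $1/\epsilon$. For the correct parameters, Steps 1, 3, and 4 show that the selected plan has an order set $S$ with $V(S)\le\mathrm{OPT}+\epsilon Z/2$. Solving the LP problem for $V(S)$ gives the required solution. □
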